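\documentclass[reqno,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A sharp threshold for generalized MALA]{A sharp threshold for the geometric ergodicity of generalized MALA, and an explicit proposal that removes it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonreversible Langevin samplers, Metropolis-Hastings, lifting, geometric ergodicity}
\maketitle

\noindent{\small{\bf Abstract}.
Poncet's generalized MALA samples a density $e^{-U}$ without bias from a midpoint discretization of the Langevin dynamics with skew-symmetric drift $J\nabla U$. It is known to be geometrically ergodic when the Hessian of $U$ is bounded and uniformly positive at infinity and $\|D^3U\|\,|\nabla U|$ is bounded. We determine what holds without the last hypothesis. On potentials with condition number $\kappa$, geometric ergodicity at small steps is guaranteed if and only if $\kappa(\kappa-1)\|J\|^2<3\kappa+1$. The positive half only requires a local condition number, and contains Poncet's result. The negative half holds even if $\|D^3U\|\,|\nabla U|$ diverges arbitrarily slowly. We then answer a question of Poncet with an explicit proposal that uses two gradients per step and has rejection rate $O(h^{3/2})$. With this proposal the chain is geometrically ergodic for every $J$, without convexity, a third derivative or a bounded Hessian.}

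\section{Introduction}

Let $\pi(x)=e^{-U(x)}$ be a probability density on $\R^d$, where $U$ is of class $C^2$ and is known up to an additive constant. An expectation $\pi(f)$ can be estimated by averaging $f$ along a discretization of
\begin{equation}\label{eq:sde}
dX_t=-(I+\xi J)\nabla U(X_t)\,dt+\sqrt2\,dW_t ,
\end{equation}
where $J$ is a skew-symmetric matrix and $\xi=\pm1$. For $J=0$, the Euler scheme followed by a Metropolis-Hastings test is the Metropolis Adjusted Langevin Algorithm (MALA, \cite{RTa}). For $J\ne0$, the generalized MALA (GMALA) of Poncet \cite{Poncet} removes the bias without imposing detailed balance, by changing the sign of $\xi$ at each rejection. This article studies when that chain converges geometrically.

\subsection{Nonreversible samplers and their convergence}

The skew-symmetric drift can only improve the spectral gap and the asymptotic variance of the diffusion \cite{HHS,DLP}, which is a reason to take $J$ large. Less is known in discrete time. Lifted algorithms related to GMALA are developed in \cite{MFCW,Thin}. Geometric ergodicity is proved in \cite{DPZ} for biased splitting schemes whose nonreversible flow is weak at infinity.

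The closest result to ours is \cite[Proposition 4]{Poncet}, on GMALA with an implicit midpoint proposal. It supposes that, outside a ball,
\begin{equation}\label{eq:poncet}
mI\preceq D^2U\preceq LI\quad(m>0)
\qquad\text{and}\qquad
\|D^3U\|\,|\nabla U|\ \text{is bounded}.
\end{equation}
Its conclusion is that the transition kernel $P$ satisfies $P^2e^{sU}/e^{sU}\to0$ at infinity, for some $s>0$ and all small steps $h$.

For MALA, the first condition in \eqref{eq:poncet} is now known to be enough \cite{ODM}, and explicit spectral gaps are available under strong convexity \cite{LT}. One might therefore expect the second condition to be superfluous for GMALA as well. On the other hand, Dobson et al.\ \cite{Dobson} study a reversible, fully implicit midpoint sampler, assume a decaying third derivative in the Lipschitz regime, and give a strongly log-concave target on which its acceptance probability vanishes in the tails.

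\subsection{Outline}

Section \ref{sec:gmala} treats Poncet's algorithm unchanged. On the class $mI\preceq D^2U\preceq LI$, with $\kappa=L/m>1$, geometric ergodicity at small steps holds for every potential if and only if
\begin{equation}\label{eq:threshold}
\|J\|^2<\frac{3\kappa+1}{\kappa(\kappa-1)} .
\end{equation}
For $\|J\|=1$ this reads $\kappa<2+\sqrt5$. Sufficiency is Proposition \ref{prop:below}. It gives an explicit range of steps, and its $\kappa$ only measures the local oscillation of the Hessian. Under \eqref{eq:poncet} this $\kappa$ can be taken arbitrarily close to $1$, so Poncet's result is a special case. Necessity is Proposition \ref{prop:above}, which also shows that the bound on $D^3U$ in \eqref{eq:poncet} cannot be relaxed by any unbounded factor if all $J$ are allowed.

Section \ref{sec:explicit} addresses the question, raised at the end of \cite[Section 2.1]{Poncet}, of an explicit proposal with a better rejection rate than the Euler scheme. We construct one that satisfies the same rejection bound as the midpoint rule (Proposition \ref{prop:reject}) and has no threshold on $J$ (Proposition \ref{prop:explicit}).

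We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms and $\varphi$ for the standard Gaussian density. Throughout,
\[
g_x=\nabla U(x),\qquad V_s=e^{sU},\qquad a=\|J\|,\qquad b=1+a .
\]

\section{Generalized MALA}\label{sec:gmala}

Let $Q^{1}(x,y)$ and $Q^{-1}(x,y)$ be positive continuous transition densities on $\R^d$.

\begin{algo}[GMALA, \cite{Poncet}]\label{algo}
From the state $(x_n,\xi_n)=(x,\xi)$:
\begin{enumerate}
\item Draw $y$ with density $Q^\xi(x,\cdot)$.
\item Go to $(y,\xi)$ with probability $\alpha^\xi(x,y)=1\wedge e^{r}$, where
\[
r=\log\frac{\pi(y)Q^{-\xi}(y,x)}{\pi(x)Q^\xi(x,y)} ,
\]
and go to $(x,-\xi)$ otherwise.
\end{enumerate}
\end{algo}

Set $T^\xi=Q^\xi\alpha^\xi$ and $\bar\alpha^\xi(x)=\int T^\xi(x,y)\,dy$. The transition kernel is
\[
Pf(x,\xi)=\int T^\xi(x,y)f(y,\xi)\,dy+(1-\bar\alpha^\xi(x))f(x,-\xi).
\]
It preserves $\bar\pi=\pi\otimes\frac12(\delta_1+\delta_{-1})$, because
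\begin{equation}\label{eq:skew}
\pi(x)T^\xi(x,y)=\pi(y)T^{-\xi}(y,x).
\end{equation}
The chain is \emph{$V$-geometrically ergodic} if $\pi(V)<\infty$ and there are $C<\infty$ and $\gamma<1$ such that
\[
\sup_{|f|\le V}|P^nf(x,\xi)-\bar\pi(f)|\le C\gamma^nV(x)\qquad\text{for all }x,\xi,n.
\]
The central limit theorem then holds whenever $f^2\le V$ \cite[Theorem 17.0.1]{MT}. The following criterion will serve for both proposals. It requires rejections to occur, since they are the only way to change $\xi$.

\begin{lem}\label{lem:criterion}
Suppose that $\pi(\bar\alpha^\xi)<1$ for some $\xi$. Let $V$ be continuous on $\R^d$, with $\inf V>0$ and $PV\le CV$. If
\[
\limsup_{|x|\to\infty}\ \max_{\xi}\frac{P^kV(x,\xi)}{V(x)}<1
\]
for some $k\ge1$, then the chain is $V$-geometrically ergodic.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:criterion}]
By \eqref{eq:skew}, $\pi(\bar\alpha^1)=\pi(\bar\alpha^{-1})$. Hence some ball $D$ satisfies $\int_D(1-\bar\alpha^\xi)\,dx>0$ for both signs. For $n\ge3$, consider the paths of $n$ steps that lie in $D$ from time $1$ on, with either no rejection or a single one at the second step. Since $T^{\pm1}$ are positive and continuous, these paths give
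\[
P^n((x,\xi),\cdot)\ge c_n\,\mathrm{Leb}|_D\otimes(\delta_1+\delta_{-1}),
\]
with $c_n>0$ uniform for $x$ in a compact set. Thus $P^k$ is irreducible and aperiodic, and compact sets are small.

Moreover $P^kV\le\gamma V+C\mathbf 1_S$ for some $\gamma<1$ and some compact set $S$. An irreducible aperiodic kernel with such a drift towards a small set is $V$-geometrically ergodic \cite[Theorems 15.0.1 and 16.0.1]{MT}. The bound $PV\le CV$ covers the times that are not multiples of $k$.
\end{proof}

\subsection{The midpoint proposal kernel}

The next assumption is in force until the end of Section \ref{sec:gmala}.

\begin{assumption}\label{as:lip}
We have $\|D^2U\|\le L$ on $\R^d$, and $0<h\le 1/(2Lb)$.
\end{assumption}

The kernel called $Q_2^\xi$ in \cite{Poncet} is the law of the solution $y$ of
\begin{equation}\label{eq:mid}
y=x-hg_x-h\xi Jg_z+\sqrt{2h}\,\chi,\qquad z=\frac{x+y}2,
\end{equation}
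where $\chi$ is a standard Gaussian vector. The right-hand side is a contraction in $y$ with ratio at most $1/4$. Therefore $\chi\mapsto y$ is a diffeomorphism, and
\begin{equation}\label{eq:density}
Q^\xi(x,y)=(2h)^{-d/2}\det\Big(I+\frac{h\xi}2JD^2U(z)\Big)\varphi(\chi).
\end{equation}
As observed in \cite{Poncet}, the determinant does not depend on $\xi$, since $\det(I+JH)=\det(I-HJ)=\det(I-JH)$ for symmetric $H$. The noise that leads from $(y,-\xi)$ back to $x$ is $\chi'=-\chi+\sqrt{h/2}\,(g_x+g_y)$. Consequently
\begin{equation}\label{eq:r}
\begin{split}
r&=U(x)-U(y)+\tfrac12|\chi|^2-\tfrac12|\chi'|^2\\
&=U(x)-U(y)+\sqrt{h/2}\,\ip{\chi}{g_x+g_y}-\tfrac h4|g_x+g_y|^2 .
\end{split}
\end{equation}
Put $u=-hg_x$ and $v=y-x$. Equation \eqref{eq:mid} gives
\begin{equation}\label{eq:v}
v=u+\xi Ju+\varepsilon,\qquad \varepsilon=-h\xi J(g_z-g_x)+\sqrt{2h}\,\chi,
\end{equation}
and hence
\begin{equation}\label{eq:vbound}
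|v|\le\tfrac43\big(b|u|+\sqrt{2h}\,|\chi|\big).
\end{equation}
For these $x,y,z,u,v$ and any differentiable function $F$, define
\[
\cR_F=F(x)-F(y)+\ip{\nabla F(y)}{u}+\ip{\nabla F(z)}{v-u}.
\]
This expression is linear in $F$. It equals $\frac12\ip{Hv}{u}$ when $F$ is a quadratic polynomial with Hessian $H$.

\begin{lem}\label{lem:identity}
We have
\[
r=\cR_U-\tfrac h4|g_y-g_x|^2+\sqrt{h/2}\,\ip{\chi}{g_x+g_y-2g_z}.
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Since $\ip{g_z}{Jg_z}=0$, equation \eqref{eq:mid} yields
\[
\cR_U=U(x)-U(y)-h\ip{g_x}{g_y}+\sqrt{2h}\,\ip{g_z}{\chi}.
\]
Subtract this from \eqref{eq:r}.
\end{proof}

\subsection{Convergence below the threshold}

Far from the origin, a proposed move has length of order $h|g_x|$. We only need to control the oscillation of the Hessian on this scale.

\begin{assumption}\label{as:kappa}
We have $|g_x|\to\infty$ as $|x|\to\infty$. There are constants $\Lambda\ge\kappa>1$ and $\rho>0$ with the following property. For every $x$ outside a compact set, there are a number $m_x>0$ and a symmetric matrix $H_x$ such that
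\[
m_xI\preceq H_x\preceq D^2U(w)\preceq H_x+(\kappa-1)m_xI\preceq\Lambda m_xI
\]
whenever $|w-x|\le\rho|g_x|$.
\end{assumption}

\begin{prop}\label{prop:below}
Suppose that Assumptions \ref{as:lip} and \ref{as:kappa} and condition \eqref{eq:threshold} hold. Set
\[
\theta=\frac{\kappa\big(3\kappa+1-\kappa(\kappa-1)a^2\big)}{(3\kappa-1)(\kappa+1)}>0,
\qquad
h_0=\min\Big\{\frac{\theta}{8\Lambda Lb^2},\frac{\rho}{3b}\Big\}.
\]
Then, for all $h\le h_0$, all $s\in(0,1)$ and $\xi=\pm1$,
\begin{equation}\label{eq:drift}
\lim_{|x|\to\infty}\frac{P^2V_s(x,\xi)}{V_s(x)}=0,
\end{equation}
and GMALA with proposal \eqref{eq:mid} is $V_s$-geometrically ergodic.
\end{prop}

\begin{rem}\label{rem:examples}
If $\rho\le1/(2L)$ and $|w-x|\le\rho|g_x|$, then $|g_w|\ge|g_x|/2$. So $w$ leaves every compact set as $|g_x|\to\infty$. This gives three families of examples.
\begin{enumerate}
\item[(a)] Suppose that $mI\preceq D^2U\preceq MI$ outside a ball, with $0<m<M$. Then $|g_x|\ge m|x|-C$, and Assumption \ref{as:kappa} holds with $m_x=m$, $H_x=mI$, $\kappa=\Lambda=M/m$ and $\rho=1/(2L)$.
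\item[(b)] Under \eqref{eq:poncet}, with $\|D^3U\|\,|\nabla U|\le C$, we have $\|D^2U(w)-D^2U(x)\|\le2C\rho$. Take $H_x=D^2U(x)-2C\rho I$ and $m_x=m/2$. Any $\kappa>1$ is obtained by choosing $\rho$ small, so every $J$ is allowed. This recovers \cite[Proposition 4]{Poncet}.
\item[(c)] Suppose that, outside a ball and up to a constant, $U$ is positively homogeneous of degree $p\in(1,2]$ with positive definite Hessian. By scaling and uniform continuity of the Hessian on an annulus, any $\kappa>1$ is again obtained, with $m_x$ proportional to $|x|^{p-2}$. For $p<2$ these potentials are not strongly convex at infinity.
\end{enumerate}
\end{rem}

We keep the plan of \cite{Poncet}: one of the two directions is accepted with high probability, which gives a drift for $P^2$. The Taylor expansion used there is replaced by the next lemma. It combines standard inequalities for smooth convex functions with an optimal weight, in the manner of the worst-case analysis of optimization methods \cite{THG}.

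\begin{lem}\label{lem:convex}
Let $\ell>0$, and let $W$ satisfy $0\preceq D^2W\preceq\ell I$ on the closed ball with center $x$ and radius $\frac32|v|$. Then, for every $\kappa\ge1$,
\[
\cR_W\ge-\frac{\ell\,|(\kappa+1)u-\kappa v|^2}{2(3\kappa-1)(\kappa+1)} .
\]
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
Let $\delta=\nabla W(y)-\nabla W(z)$. Since $|\delta|\le\ell|v|/2$, the points $z+\delta/\ell$ and $y-\delta/\ell$ lie in the ball. At the first point, bound $W$ from below by its tangent plane at $y$, and from above by its quadratic majorant at $z$. Do the same at the second point with $y$ and $z$ exchanged. This gives
\begin{align*}
W(z)&\ge W(y)-\tfrac12\ip{\nabla W(y)}{v}+|\delta|^2/(2\ell),\\
W(y)&\ge W(z)+\tfrac12\ip{\nabla W(z)}{v}+|\delta|^2/(2\ell).
\end{align*}
Their sum is $\frac12\ip{\delta}{v}-|\delta|^2/\ell\ge0$. The first one, together with $W(x)\ge W(z)-\frac12\ip{\nabla W(z)}{v}$, gives
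\[
\cR_W\ge\frac{|\delta|^2}{2\ell}+\ip{\delta}{u-\tfrac12v}.
\]
Therefore, for every $\mu\ge0$,
\[
\cR_W\ge\frac{1+2\mu}{2\ell}|\delta|^2+\Big\langle\delta,u-\frac{1+\mu}2v\Big\rangle
\ge-\frac{\ell}{2(1+2\mu)}\Big|u-\frac{1+\mu}2v\Big|^2 .
\]
Take $\mu=(\kappa-1)/(\kappa+1)$.
\end{proof}

\begin{lem}\label{lem:accept}
In the setting of Proposition \ref{prop:below}, let $h\le h_0$ and let $x$ lie outside the compact set of Assumption \ref{as:kappa}. If $\xi\ip{H_xJu}{u}\ge0$ and $\sqrt{2h}\,|\chi|\le hL|u|$, then $r\ge0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:accept}]
Write $m=m_x$, $H=H_x$ and $\eta=\Lambda hLb^2$. With
\[
c_\kappa=\frac{\kappa-1}{(3\kappa-1)(\kappa+1)}\le1,
\]
we have $c_\kappa(1+\kappa^2a^2)=1-\theta$. In particular $\eta\le\theta/8\le1$. By \eqref{eq:vbound} and \eqref{eq:v},
\[
|v|\le2b|u|,\qquad |\varepsilon|\le hL(ab+1)|u|\le\eta|u|/\Lambda .
\]
Hence $\frac32|v|\le3bh|g_x|\le\rho|g_x|$.

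Decompose $U(w)=\frac12\ip{Hw}{w}+W(w)$. By the choice of $\xi$, the quadratic part contributes to $\cR_U$ the amount
\[
\tfrac12\ip{H(u+\xi Ju+\varepsilon)}{u}\ge\tfrac m2(1-\eta)|u|^2 .
\]
Lemma \ref{lem:convex} applies to $W$ with $\ell=(\kappa-1)m$. We have $(\kappa+1)u-\kappa v=u-\kappa\xi Ju-\kappa\varepsilon$, where $u\perp Ju$ and $\kappa|\varepsilon|\le\eta|u|$. Thus
\[
\cR_W\ge-\tfrac m2\big(\sqrt{1-\theta}+\eta\big)^2|u|^2\ge-\tfrac m2(1-\theta+3\eta)|u|^2 .
\]
On the segment $[x,y]$ the Hessian is bounded both by $L$ and by $\Lambda m$. The other two terms of Lemma \ref{lem:identity} therefore satisfy
\begin{align*}
\tfrac h4|g_y-g_x|^2&\le\tfrac h4L\Lambda m|v|^2\le m\eta|u|^2,\\
\sqrt{h/2}\,|\chi|\,|g_x+g_y-2g_z|&\le\tfrac12hL|u|\,\Lambda m|v|\le m\eta|u|^2 .
\end{align*}
Adding up, $r\ge m|u|^2(\theta/2-4\eta)\ge0$.
\end{proof}

\begin{lem}\label{lem:beta}
For $s\in(0,1)$, the function
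\begin{equation}\label{eq:beta}
\beta(x)=\max_\xi\frac1{V_s(x)}\int T^\xi(x,y)V_s(y)\,dy
\end{equation}
is bounded, and $\beta(x)\to0$ as $|g_x|\to\infty$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:beta}]
Since $1\wedge e^r\le e^{sr}$, formula \eqref{eq:r} gives
\[
\beta(x)\le\max_\xi\E\big[e^{s(|\chi|^2-|\chi'|^2)/2}\big].
\]
The integrand is dominated by $e^{s|\chi|^2/2}$, which is integrable. By \eqref{eq:vbound},
\[
|g_x+g_y|\ge2|g_x|-L|v|\ge\tfrac43\big(|g_x|-L\sqrt{2h}\,|\chi|\big).
\]
So $|\chi'|\to\infty$ for each fixed $\chi$, and dominated convergence concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:below}]
We have $PV_s\le(\beta+1-\bar\alpha^\xi)V_s$. Applying $P$ once more,
\[
\frac{P^2V_s(x,\xi)}{V_s(x)}\le(2+\sup\beta)\,\beta(x)+(1-\bar\alpha^1(x))(1-\bar\alpha^{-1}(x)).
\]
One of the two signs satisfies the condition of Lemma \ref{lem:accept}. For large $x$, the last product is thus at most $\Prob(\sqrt{2h}\,|\chi|>h^2L|g_x|)$, which tends to $0$. With Lemma \ref{lem:beta}, this proves \eqref{eq:drift}.

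Two hypotheses of Lemma \ref{lem:criterion} remain to be checked. First, $\inf V_s>0$, because
\[
1=\int e^{-U}\ge e^{-U(x)}\int e^{-\ip{g_x}{w}-L|w|^2/2}dw\ge e^{-U(x)}\int e^{-L|w|^2/2}dw .
\]
Second, suppose that $\pi(\bar\alpha^{\pm1})=1$. By continuity, $r\ge0$ for all $(x,y,\xi)$. Since $r$ changes sign under $(x,y,\xi)\mapsto(y,x,-\xi)$, it vanishes identically. Eliminate $\chi$ from \eqref{eq:r} by \eqref{eq:mid}, and average over $\xi$ at fixed $(x,y)$. We get
\[
\tfrac h4\big(|g_y|^2-|g_x|^2\big)=U(x)-U(y)+\tfrac12\ip{y-x}{g_x+g_y}=O(|y-x|^2).
\]
Then $|\nabla U|$ is constant, which contradicts Assumption \ref{as:kappa}.
\end{proof}

\subsection{Sharpness of the threshold}

Fix $d\ge2$ and $0<m<L$, and set $\kappa=L/m$ and $\ell=L-m$.

\begin{prop}\label{prop:above}
Let $\omega:[0,\infty)\to(0,\infty)$ be nondecreasing and unbounded. There is a potential $U\in C^\infty(\R^d)$ such that
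\begin{equation}\label{eq:class}
mI\preceq D^2U(x)\preceq LI,\qquad\|D^3U(x)\|\,|\nabla U(x)|\le\omega(|x|)\qquad(x\in\R^d),
\end{equation}
with the following property. For every $J$ violating \eqref{eq:threshold} and every $0<h\le1/(2Lb)$, there is $q<\infty$ such that GMALA with proposal \eqref{eq:mid} satisfies, from every initial state,
\[
\limsup_{n\to\infty}\ n^q\,\|\mathrm{Law}(x_n)-\pi\|_{TV}>0 .
\]
\end{prop}

By Remark \ref{rem:examples}(a), the same $U$ gives a geometrically ergodic chain at small steps whenever \eqref{eq:threshold} holds. A single potential thus realizes the threshold exactly.

The obstruction is the classical one of vanishing acceptance probabilities \cite{RTb}, but here it has to occur in both directions at the same point. We first produce such a point for the noiseless proposal, and then reproduce it at arbitrarily large scales. Squared distances to convex sets and dilations were used to build counterexamples for the heavy-ball method in \cite{GTD}, and dilated targets appear for kinetic samplers in \cite{BR}.

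Let $\cF$ be the set of $C^1$ functions $F$ such that $F(0)=0$, $\nabla F(0)=0$, and both $F-\frac m2|\cdot|^2$ and $\frac L2|\cdot|^2-F$ are convex. We give it the topology of $C^1$ convergence on compact sets. Equations \eqref{eq:mid} and \eqref{eq:r} make sense with $F$ in place of $U$, and define a number $r_F^\xi(x,\chi)$ to which Lemma \ref{lem:identity} applies. This number is continuous in $(F,x,\chi)$, because $y$ is the fixed point of a uniform contraction.

\begin{lem}\label{lem:trap}
If \eqref{eq:threshold} fails and $0<h\le1/(2Lb)$, there are $F\in\cF$ and $x_*\ne0$ such that $r_F^1(x_*,0)<0$ and $r_F^{-1}(x_*,0)<0$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:trap}]
Choose a $J$-invariant plane, identified isometrically with $\mathbb C$, on which $J$ is multiplication by $ia$. Put $\sigma=hm/2\le1/4$, $t=\kappa a^2$ and $N=\sqrt{1+\kappa t}$. By hypothesis $t\ge(3\kappa+1)/(\kappa-1)>1$. In this plane, define
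\[
\zeta=\frac{1-ia\sigma}{|1-ia\sigma|},\qquad
u=(1+ia\sigma)\zeta,\qquad
v=(1+ia)\zeta,\qquad
\nu=\frac{-1+i\kappa a}{N}\,\zeta .
\]
Then $|\zeta|=|\nu|=1$, the number $u$ is real and positive, and
\[
c:=\tfrac12\ip{\nu}{v}=\frac{t-1}{2N}\quad\text{satisfies}\quad0<\frac cN\le\frac1{2\kappa}.
\]
Up to the factor $a/|1-ia\sigma|$, the imaginary parts of $v$, $\nu$ and $v-c\nu$ are
\[
1-\sigma,\qquad\frac{\kappa+\sigma}N,\qquad 1-\sigma-\frac cN(\kappa+\sigma)\ge\frac{1-3\sigma}2 .
\]
All three are positive. Let
\[
K=\{w\in\R^d:\ \ip{\nu}{w}\le c,\ \ip{\bar\nu}{w}\le c\}.
\]
In the upper half-plane $\ip{\bar\nu}{w}\le\ip{\nu}{w}$, so $K$ contains $0$, $v/2$ and $v-c\nu$. The last point is the projection of $v$ on the first half-space, and hence on $K$.

The function $W=\frac\ell2\operatorname{dist}(\cdot,K)^2$ is convex and has an $\ell$-Lipschitz gradient. It vanishes with its gradient at $0$ and $v/2$, while $W(v)=\ell c^2/2$ and $\nabla W(v)=\ell c\nu$. Set
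\[
F_0(w)=-\ip{u}{w}/h+\tfrac m2|w|^2+W(w).
\]
Then $-h\nabla F_0(0)=u$. Since $(1+ia\sigma)v=(1+ia)u$, the point $y=v$ solves \eqref{eq:mid} for the potential $F_0$ with $x=0$, $\xi=1$ and $\chi=0$. Lemma \ref{lem:identity} gives
\[
r=\tfrac m2\ip{v}{u}-\tfrac12\ell c^2+\ell c\ip{\nu}{u}-\tfrac h4|mv+\ell c\nu|^2 .
\]
Insert $u=(1-\sigma)\zeta+\sigma v$, and use $\ip{v}{\zeta}=1$, $\ip{\nu}{\zeta}=-1/N$ and $\ip{\nu}{v}=2c$. The terms in $|v|^2$ cancel, and we are left with
\begin{align*}
r&=(1-\sigma)\Big(\frac m2-\frac{\ell c^2}2-\frac{\ell c}N\Big)-\frac h4L\ell c^2\\
&=(1-\sigma)\,\frac{m(1+t)}{8N^2}\,\big(3\kappa+1-(\kappa-1)t\big)-\frac h4L\ell c^2 .
\end{align*}
The second line uses the factorization
\[
4(1+\kappa t)-(\kappa-1)(t-1)(t+3)=(1+t)\big(3\kappa+1-(\kappa-1)t\big).
\]
Thus $r<0$, including at the threshold itself. For $\xi=-1$, complex conjugation gives $y=\bar v$ and the same value of $r$.

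Finally, let $w_0$ be the minimizer of $F_0$, which is nonzero because $u\neq0$. Take $F=F_0(w_0+\cdot)-F_0(w_0)$ and $x_*=-w_0$.
\end{proof}

\begin{lem}\label{lem:universal}
There is a smooth $U\in\cF$ satisfying \eqref{eq:class} such that every $F\in\cF$ is the limit of $R^{-2}U(R\,\cdot)$ along some sequence $R\to\infty$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:universal}]
The elements of $\cF$ are the functions $\frac{L+m}4|\cdot|^2+f$, where $f(0)=0$, $\nabla f(0)=0$ and $\nabla f$ is $\frac\ell2$-Lipschitz. We claim that the set $\mathcal D$ of those $f$ that belong to $C_c^\infty(\R^d\setminus\{0\})$ is dense among them.

Take $\psi\in C_c^\infty(\R;[0,1])$ equal to $1$ on $[-1,1]$, and let $\psi_n(x)=\psi(n^{-1}\log|x|)$. Then $|\nabla\psi_n|\le C/(n|x|)$ and $\|D^2\psi_n\|\le C/(n|x|^2)$. Since $|f|\le\ell|x|^2/4$ and $|\nabla f|\le\ell|x|/2$, we get
\[
\|D^2(\psi_nf)\|\le\tfrac\ell2(1+C'/n)\quad\text{almost everywhere}.
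\]
Also $\psi_nf=f$ for $e^{-n}\le|x|\le e^n$. Dividing by $1+C'/n$ and mollifying on a small enough scale proves the claim.

Let $(f_k)$ enumerate a countable dense subset of $\mathcal D$, each element being repeated infinitely often. Choose $A_k\ge k$ such that $f_k$ is supported in $\{1/A_k<|x|<A_k\}$. Then choose $R_k$ inductively, so large that the annuli $\{R_k/A_k\le|x|\le R_kA_k\}$ are disjoint and tend to infinity, and that
\[
LA_k\sup\|D^3f_k\|\le\omega(R_k/A_k).
\]
Set
\[
U(x)=\tfrac{L+m}4|x|^2+\sum_kR_k^2f_k(x/R_k).
\]
This is a smooth element of $\cF$. On the $k$-th annulus, $|\nabla U|\le LR_kA_k$ and $\|D^3U\|\le R_k^{-1}\sup\|D^3f_k\|$. Off the annuli, $D^3U=0$. This proves \eqref{eq:class}.

The functions $R_k^{-2}U(R_k\,\cdot)$ and $\frac{L+m}4|\cdot|^2+f_k$ agree for $1/k\le|x|\le k$. Both belong to $\cF$, so both are $O(1/k)$ in $C^1$ on $\{|x|\le1/k\}$. It remains to pick a subsequence along which $f_k\to F-\frac{L+m}4|\cdot|^2$.
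\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:above}]
Take $U$ from Lemma \ref{lem:universal}. Normalizing $e^{-U}$ changes neither $r$ nor \eqref{eq:class}. Given $J$ and $h$, take $F$ and $x_*$ from Lemma \ref{lem:trap}, and $R_j\to\infty$ such that $U_j=R_j^{-2}U(R_j\,\cdot)\to F$. By scaling,
\[
r_U^\xi(R_jx,R_j\chi)=R_j^2\,r_{U_j}^\xi(x,\chi).
\]
By continuity, there is $\eta\in(0,|x_*|)$ such that $r_{U_j}^{\pm1}(x,\chi)\le-\eta$ for $|x-x_*|\le\eta$, $|\chi|\le\eta$ and $j$ large. Let $B_j$ be the ball with center $R_jx_*$ and radius $\eta R_j$. There are $c_1,c_2>0$ such that, for large $j$,
\begin{equation}\label{eq:sticky}
\sup_{B_j}\bar\alpha^{\pm1}\le e^{-\eta R_j^2}+\Prob(|\chi|>\eta R_j)\le e^{-2c_1R_j^2},
\qquad\pi(B_j)\ge e^{-c_2R_j^2}.
\end{equation}
The second bound holds because $U$ grows at most quadratically.

Fix $(x_0,\xi_0)$ and condition on the time of the first accepted move. By \eqref{eq:skew}, the state at that time has a density with respect to $\bar\pi$ that is bounded by
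\[
\phi(y)=\frac{2\max_\xi Q^\xi(y,x_0)}{\pi(x_0)\min_\xi\bar\alpha^\xi(x_0)} .
\]
By \eqref{eq:mid}, the noise that leads from $y$ to $x_0$ satisfies $\sqrt{2h}\,|\chi|\ge|y|/2-C$. So \eqref{eq:density} shows that $\phi$ is bounded and vanishes at infinity. By invariance, the conditional law at every later time is at most $(\sup\phi)\,\bar\pi$.

Let $j$ be so large that $x_0\notin B_j$. If $x_n\in B_j$, then either the first accepted move ends in $B_j$, or one of at most $n$ later steps is an accepted move ending in $B_j$. Under $\bar\pi$, such a step has probability $\frac12\sum_\xi\int_{B_j}\bar\alpha^{\xi}\,d\pi$, again by \eqref{eq:skew}. Hence \eqref{eq:sticky} gives
\[
\Prob(x_n\in B_j)\le\pi(B_j)\Big(\sup_{B_j}\phi+n\,e^{-2c_1R_j^2}\sup\phi\Big).
\]
For $n_j=\lceil e^{c_1R_j^2}\rceil$, the parenthesis tends to $0$. Therefore, for large $j$,
\[
\pi(B_j)-\Prob(x_{n_j}\in B_j)\ge\tfrac12\pi(B_j)\ge\tfrac12\,n_j^{-c_2/c_1}.
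\]
This is the assertion with $q=c_2/c_1$.
\end{proof}

\section{Explicit generalized MALA}\label{sec:explicit}

We keep Algorithm \ref{algo} and change its proposal. Assumptions \ref{as:lip} and \ref{as:kappa} are no longer in force.

The Euler proposal has a rejection rate of order $h$ in general when $J\ne0$. The two kernels of \cite{Poncet} that reach $h^{3/2}$ need either a nonlinear solve or the Hessian. Our starting point is the familiar description of MALA as one leapfrog step of hybrid Monte Carlo \cite{Duane}. We take two leapfrog steps, preconditioned by $I-\xi J$ and then by $I+\xi J$. Each nearly conserves the energy, and their failure to commute produces the skew-symmetric drift.

\subsection{Construction of the proposal kernel}

Following the idea of \cite{RTa,Atchade} for MALA, we truncate very large gradients. Let
\[
G(x)=\frac{g_x}{\sqrt{1+(h|g_x|-1)_+^2}} .
\]
This field is $C^1$, and it equals $g_x$ when $|g_x|\le1/h$. Direct computation gives
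\begin{equation}\label{eq:G}
|G(x)|\le\min\Big(|g_x|,\frac{\sqrt2}h\Big),\qquad
h\|DG(x)\|\le\|D^2U(x)\|\min\Big(h,\frac{\sqrt2}{|g_x|}\Big).
\end{equation}
We require that
\begin{equation}\label{eq:step}
h(1+a^2)\sup\|DG\|\le2 .
\end{equation}
If $\|D^2U\|\le L$, this holds as soon as $hL(1+a^2)\le2$.

\begin{algo}[Explicit GMALA]\label{algo:explicit}
From the state $(x,\xi)$, with $A=I+\xi J$ and $\tau=\sqrt{h/2}$:
\begin{enumerate}
\item Draw a standard Gaussian vector $\chi$, and compute in turn
\begin{align*}
p&=\chi-\tfrac\tau2AG(x),& z&=x+\tau A^{\top}p,\\
p'&=p-\tau G(z),& y&=z+\tau Ap',\\
\chi'&=-p'+\tfrac\tau2A^{\top}G(y).
\end{align*}
\item Go to $(y,\xi)$ with probability $1\wedge e^r$, where
\begin{equation}\label{eq:r2}
r=U(x)-U(y)+\tfrac12|\chi|^2-\tfrac12|\chi'|^2,
\end{equation}
and go to $(x,-\xi)$ otherwise.
\end{enumerate}
\end{algo}

An iteration needs two new gradients, at $z$ and at $y$, and no equation is solved. Since $A+A^\top=2I$,
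\begin{equation}\label{eq:y}
y=x-\tfrac h2(I+\xi J)\big(G(x)+G(z)\big)+\sqrt{2h}\,\chi .
\end{equation}
For fixed $x$ and $\chi$, this differs from the Euler step for \eqref{eq:sde} by $O(h^{3/2})$.

\begin{lem}\label{lem:valid}
Under \eqref{eq:step}, $y$ has a positive continuous density $Q^\xi(x,y)$, bounded uniformly in $(x,y)$. Algorithm \ref{algo:explicit} coincides with Algorithm \ref{algo} for this kernel.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:valid}]
By \eqref{eq:y},
\[
\frac{\partial y}{\partial\chi}=\sqrt{2h}\,\Big(I-\frac h4A\,DG(z)A^\top\Big).
\]
Since $\|A\|^2=1+a^2$, the matrix in parentheses is within $1/2$ of $I$. Thus $\chi\mapsto y$ is a diffeomorphism of $\R^d$. As $A^\top A=I-J^2$,
\[
Q^\xi(x,y)=(2h)^{-d/2}\det\Big(I-\frac h4DG(z)(I-J^2)\Big)^{-1}\varphi(\chi),
\]
which is positive, continuous and bounded. Run the first step from $(y,-\xi)$ with noise $\chi'$, so that $A$ and $A^\top$ are exchanged. It produces successively $-p'$, $z$, $-p$, $x$ and $\chi$. The point $z$ is the same in both directions, so the determinants cancel and $Q^{-\xi}(y,x)/Q^\xi(x,y)=\varphi(\chi')/\varphi(\chi)$.
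\end{proof}

The next bound is the one obtained for the implicit proposal in \cite[Proposition 2]{Poncet}, under the same hypotheses on $U$.

\begin{prop}\label{prop:reject}
Let $U$ have bounded derivatives of orders two and three. For every $l\ge1$ there is $C_l$ such that, for all $h\le1$ satisfying \eqref{eq:step} and all $(x,\xi)$, Algorithm \ref{algo:explicit} satisfies
\[
\E\big[(1-\alpha^\xi(x,y))^{2l}\big]\le C_l\,(1+|\nabla U(x)|^{4l})\,h^{3l}.
\]
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:reject}]
Let $M=(1+|g_x|^2)(1+|\chi|^3)$. It is enough to prove that $1-\alpha^\xi(x,y)\le Ch^{3/2}M$, where $C$ denotes constants depending only on $a$ and on the bounds on the derivatives. Since $|G|\le|\nabla U|$ and $\nabla U$ is Lipschitz,
\[
t:=|z-x|+|y-z|\le C\big(\sqrt h\,|\chi|+h|g_x|\big).
\]
If $G\ne\nabla U$ at one of the points $x,z,y$, then $1\le h(|g_x|+Ct)$. Squaring gives $1\le Ch^2M$, and the claim follows.

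Otherwise, set $\tilde p=p-\frac\tau2Ag_z=p'+\frac\tau2A^\top g_z$. Expanding the squares,
\begin{align*}
|\chi|^2-|\tilde p|^2&=\ip{z-x}{g_x+g_z}+\tfrac h8\big(|Ag_x|^2-|Ag_z|^2\big),\\
|\tilde p|^2-|\chi'|^2&=\ip{y-z}{g_z+g_y}+\tfrac h8\big(|A^\top g_z|^2-|A^\top g_y|^2\big).
\end{align*}
Let $\mathcal T(x,z)=U(x)-U(z)+\frac12\ip{z-x}{g_x+g_z}$. Since $|Aw|=|A^\top w|$ for all $w$,
\[
r=\mathcal T(x,z)+\mathcal T(z,y)+\tfrac h{16}\big(|Ag_x|^2-|Ag_y|^2\big).
\]
The first two terms are errors of the trapezoidal rule, so they are bounded in absolute value by
\[
C\min(t^2,t^3)\le C\big(h^{3/2}|\chi|^3+h^2|g_x|^2\big).
\]
The third is bounded by $Cht(|g_x|+t)$. Hence $1-\alpha^\xi(x,y)\le|r|\le Ch^{3/2}M$.
\end{proof}

\subsection{Convergence of explicit GMALA}

\begin{assumption}\label{as:weak}
As $|x|\to\infty$, we have $|g_x|\to\infty$ and $\|D^2U(x)\|=o(|g_x|)$.
\end{assumption}

This assumption covers all the potentials of Propositions \ref{prop:below} and \ref{prop:above}. It also allows Hessians that are indefinite at infinity, and light tails such as the quartic example $x_1^2/100+x_2^4$ of \cite{Poncet}. By \eqref{eq:G}, it implies that $h\sup\|DG\|\to0$ as $h\to0$, so \eqref{eq:step} holds for all small $h$.

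\begin{prop}\label{prop:explicit}
Under Assumption \ref{as:weak}, Algorithm \ref{algo:explicit} is $V_s$-geometrically ergodic for every skew-symmetric $J$, every $h$ satisfying \eqref{eq:step} and every $s\in(0,1)$.
\end{prop}

\begin{proof}[Proof of Proposition \ref{prop:explicit}]
Constants may now depend on $h$, $J$ and $d$. Let $v=y-x$ and $\Delta=U(y)-U(x)$, and for large $x$ let $\nu_x=g_x/|g_x|$. Since $G$ is bounded, there is $C_0$ such that
\[
|v-\sqrt{2h}\,\chi|\le C_0,\qquad|\chi+\chi'|\le C_0 .
\]
By \eqref{eq:r2}, $|r+\Delta|\le Z:=C(1+|\chi|)$. With $s'=\min(s,1-s)$, it follows that
\begin{equation}\label{eq:dom}
(1\wedge e^r)\,e^{s\Delta}\le e^{Z-s'|\Delta|}.
\end{equation}
Assumption \ref{as:weak} and Gronwall's lemma give $\sup_{|w|\le R}|g_{x+w}-g_x|=o(|g_x|)$ for each $R$. Hence, as $|x|\to\infty$,
\begin{equation}\label{eq:linear}
U(x+w)-U(x)=|g_x|\big(\ip{\nu_x}{w}+o(1)\big)\quad\text{uniformly for }|w|\le R .
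\end{equation}

The laws of $v$ form a tight family, and their densities are uniformly bounded by Lemma \ref{lem:valid}. So $\Prob(|\ip{\nu_x}{v}|\le\eta)\to0$ as $\eta\to0$, uniformly in $x$. By \eqref{eq:linear}, $|\Delta|\to\infty$ in probability as $|x|\to\infty$. Since $e^Z$ is integrable, \eqref{eq:dom} shows that the function $\beta$ defined by \eqref{eq:beta} is bounded and vanishes at infinity.

Next, consider the two events
\[
\Omega_\pm=\big\{|\sqrt{2h}\,\chi\mp(C_0+2)\nu_x|\le1\big\}.
\]
They have the same probability $p_0>0$, which does not depend on $x$. On $\Omega_\pm$, the variables $v$ and $Z$ are bounded and $\pm\ip{\nu_x}{v}\ge1$. For large $x$, \eqref{eq:linear} then gives $r>0$ on $\Omega_-$ and $r<0$ on $\Omega_+$. Thus $p_0\le\bar\alpha^\xi(x)<1$. Since $PV_s\le(\beta+1-\bar\alpha^\xi)V_s$, we obtain $PV_s\le CV_s$ and
\[
\limsup_{|x|\to\infty}\ \max_\xi\frac{PV_s(x,\xi)}{V_s(x)}\le1-p_0 .
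\]

Finally, for large $x$, \eqref{eq:linear} shows that $U\le U(x)$ on the unit ball centered at $x-2\nu_x$. As $\int e^{-U}=1$, the potential is bounded below. Lemma \ref{lem:criterion} applies with $k=1$.
\end{proof}

\section*{Conclusion}

On smooth strongly convex potentials, the midpoint version of GMALA is guaranteed to converge geometrically at small steps exactly under \eqref{eq:threshold}. For large $\kappa$, this restricts $\|J\|$ to about $\sqrt{3/\kappa}$. Stronger drifts are safe when the Hessian varies slowly, but in general no reduction of the step compensates for them.

The restriction belongs to the proposal and not to the lifting. The explicit kernel of Section \ref{sec:explicit} discretizes the same diffusion, has the same order of rejection, and converges geometrically for every $J$. We have not quantified how the convergence rates depend on $h$ and $d$, nor compared the two kernels numerically.

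\begin{thebibliography}{99}

\bibitem{Atchade} Y.~F. Atchad\'e, \emph{An adaptive version for the Metropolis adjusted Langevin algorithm with a truncated drift}, Methodol. Comput. Appl. Probab. \textbf{8} (2006), 235--254.

\bibitem{BR} N. Bou-Rabee, \emph{Provable non-acceleration of standard Strang splittings of kinetic Langevin dynamics}, arXiv:2608.25279 (2026).

\bibitem{Dobson} P. Dobson, A. Harrison, T. Klatzer, G.~O. Roberts, J.~M. Sanz-Serna and K.~C. Zygalakis, \emph{Metropolis adjusted implicit midpoint Langevin algorithm: a fully implicit ergodic MCMC method}, arXiv:2611.40727 (2026).

\bibitem{Duane} S. Duane, A.~D. Kennedy, B.~J. Pendleton and D. Roweth, \emph{Hybrid Monte Carlo}, Phys. Lett. B \textbf{195} (1987), 216--222.

\bibitem{DLP} A.~B. Duncan, T. Leli\`evre and G.~A. Pavliotis, \emph{Variance reduction using nonreversible Langevin samplers}, J. Stat. Phys. \textbf{163} (2016), 457--491.

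\bibitem{DPZ} A.~B. Duncan, G.~A. Pavliotis and K.~C. Zygalakis, \emph{Nonreversible Langevin samplers: splitting schemes, analysis and implementation}, arXiv:1701.04247 (2017).

\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, \emph{Provable non-accelerations of the heavy-ball method}, arXiv:2307.11291 (2023).

\bibitem{HHS} C.-R. Hwang, S.-Y. Hwang-Ma and S.-J. Sheu, \emph{Accelerating diffusions}, Ann. Appl. Probab. \textbf{15} (2005), 1433--1444.

\bibitem{LT} S. Liu and X.~T. Tong, \emph{Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry}, arXiv:2601.21763 (2026).

\bibitem{MFCW} Y.-A. Ma, E.~B. Fox, T. Chen and L. Wu, \emph{Irreversible samplers from jump and continuous Markov processes}, Stat. Comput. \textbf{29} (2019), 177--202.

\bibitem{MT} S. Meyn and R.~L. Tweedie, \emph{Markov chains and stochastic stability}, second ed., Cambridge University Press, 2009.

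\bibitem{ODM} A. Oliviero-Durmus and \'E. Moulines, \emph{On geometric convergence for the Metropolis-adjusted Langevin algorithm under simple conditions}, Biometrika \textbf{111} (2024); arXiv:2201.01951.

\bibitem{Poncet} R. Poncet, \emph{Generalized and hybrid Metropolis-Hastings overdamped Langevin algorithms}, arXiv:1701.05833 (2017).

\bibitem{RTa} G.~O. Roberts and R.~L. Tweedie, \emph{Exponential convergence of Langevin distributions and their discrete approximations}, Bernoulli \textbf{2} (1996), 341--363.

\bibitem{RTb} G.~O. Roberts and R.~L. Tweedie, \emph{Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms}, Biometrika \textbf{83} (1996), 95--110.

\bibitem{THG} A.~B. Taylor, J.~M. Hendrickx and F. Glineur, \emph{Smooth strongly convex interpolation and exact worst-case performance of first-order methods}, Math. Program. \textbf{161} (2017), 307--345.

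\bibitem{Thin} A. Thin, N. Kotelevskii, C. Andrieu, A. Durmus, \'E. Moulines and M. Panov, \emph{Nonreversible MCMC from conditional invertible transforms: a complete recipe with convergence guarantees}, arXiv:2012.15550.

\end{thebibliography}

\end{document}
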